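\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}

\title[Cantor sets of Nash equilibria]{Ergodic N-player games: generic finiteness and Cantor sets of Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the Nash equilibria in mixed strategies of deterministic ergodic games with $N\ge2$ players on $\T^d$, $d\ge2$. The Lagrangians $L^i$ are smooth, uniformly convex in the velocity and of quadratic growth, and the couplings are of class $C^r$, $2\le r\le\infty$. We prove that a Baire generic coupling gives finitely many equilibria if and only if all the one-forms $D_vL^i(x,0)\cdot dx$ are exact. Otherwise there is a nonempty open set of couplings in which the equilibria of the generic game form a Cantor set together with infinitely many isolated points. All these equilibria are strict, and the isolated ones locally attract the best reply iteration. The same alternative holds for ergodic mean field games with pairwise interactions.
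\end{abstract}

\maketitle

\section{Introduction}

In a deterministic ergodic game each of $N$ players moves on the torus $\T^d$ and pays the time average of a Lagrangian $L^i$ plus a coupling $F^i$, which depends on the positions of all players. Mendico \cite{Men} introduced mixed strategies for this game. At an equilibrium, each player uses a Mather measure of the Lagrangian obtained by averaging $L^i+F^i$ over the strategies of the opponents. The counterpart of these equilibria in mean field game (MFG) theory \cite{HMC,LL} is the first-order ergodic system of \cite{Car}.

How many equilibria does a generic game of this kind have? Two classical theorems suggest that the number is finite. For one player an equilibrium is a Mather measure, and Ma\~n\'e \cite{Man} proved that it is unique for a generic potential. For games with finitely many actions, Wilson \cite{Wil} and Harsanyi \cite{Har} proved that the number of equilibria is generically finite and odd. The refinements \cite{BC,Ber} of Ma\~n\'e's theorem bound the number of ergodic Mather measures of each member of a generic finite-dimensional family of Lagrangians. They do not say how many members can be consistent with their own Mather measures. Generic properties of other MFG models are studied in \cite{BN,Neu}, and \cite{BN} contains open sets of finite horizon games with several solutions. In stochastic ergodic games, many equilibrium payoffs can be sustained by punishments \cite{CR}, but no punishment is available in the present model. To our knowledge, the question has not been considered before.

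In this work we answer it for all $N\ge2$ and $d\ge2$, for smooth uniformly convex Lagrangians of quadratic growth, and in every $C^r$ topology on the couplings, $2\le r\le\infty$. Call $L$ \emph{static} if the one-form $D_vL(x,0)\cdot dx$ is exact. Reversible Lagrangians are static, while $1+\frac12|v-v_0|^2$ is static only for $v_0=0$. If all the Lagrangians are static, an open and dense set of games has finitely many equilibria (Theorem \ref{thm:static}). This is the easy half.

Our main result, Theorem \ref{thm:main}, shows that a single non-static player destroys generic finiteness. There is then a nonempty open set of couplings in which the generic game has a Cantor set of equilibria, accumulated by isolated ones. At each equilibrium every player has exactly one best reply, so the continuum is not due to indifference. Each isolated equilibrium is a sink of the best reply map, in analogy with Newhouse's locally generic diffeomorphisms with infinitely many sinks \cite{New}. Theorem \ref{thm:mfg} gives the same alternative for the ergodic MFG with pairwise interactions.

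The mechanism is the locking of rational rotation numbers, known from Aubry's devil's staircase \cite{Aub}; see also \cite{Bou} for Sturmian optimizing measures and \cite{Mas} for Tonelli Lagrangians. For any non-static Lagrangian we construct an open set of potentials on which the Mather measure is unique and Sturmian. It is uniformly Lipschitz in the potential while its rotation direction stays fixed, and it varies much faster when the direction moves. In a suitable weakly coupled game, every locked equilibrium is then stable, and between two of them there is an unlocked one. A small perturbation locks this one too, and the process repeats. We borrow the use of a potential to make a minimizing orbit hyperbolic from \cite{CI}, and the combination of normal hyperbolicity with Mather's graph theorem from \cite{BKZ}. Moving an equilibrium by changing individual costs is a device of \cite{KM}.

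Section \ref{sec:kam} collects what we need from weak KAM theory. Section \ref{sec:static} defines the game and treats static players. In Section \ref{sec:stair} we construct the staircase, and in Section \ref{sec:main} we prove the main theorem. Section \ref{sec:mfg} concerns the mean field game, and Section \ref{sec:open} lists some open problems.

\section{Preliminaries on weak KAM theory}\label{sec:kam}

All Lagrangians $L:\T^d\times\R^d\to\R$ in this paper satisfy the following.
\begin{itemize}
\item[{\bf (L1)}] $L$ is of class $C^\infty$.
\item[{\bf (L2)}] For some $C_0\ge1$ we have $D_v^2L\ge C_0^{-1}{\rm Id}$ and
\[
C_0^{-1}(1+|v|^2)\le L(x,v)\le C_0(1+|v|^2).
\]
\end{itemize}
We denote by $H$ the Hamiltonian of $L$, by $p=D_vL(x,v)$ the momentum, and by $d_1$ the Kantorovich distance on $\PP(\T^d)$. Throughout, $r\in\{2,3,\dots,\infty\}$ is fixed.

\begin{definition}[{\bf Mather measures}]
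A probability measure $\mu$ on $\T^d\times\R^d$ with finite first moment is closed if $\int D\varphi(x)\cdot v\,d\mu=0$ for all $\varphi\in C^1(\T^d)$. For $V\in C^2(\T^d)$ set
\[
\lambda(V)=\min_{\mu\ {\rm closed}}\int(L+V)\,d\mu .
\]
The minimizers are the Mather measures of $L+V$. The Mather set is the closure of the union of their supports.
\end{definition}

We write $u\prec L+V-\lambda$ if $u$ is continuous and
\[
u(x(b))-u(x(a))\le\int_a^b\big(L(x,\dot x)+V(x)-\lambda\big)\,dt
\]
for all Lipschitz curves. A curve is calibrated by $u$ if equality holds on every interval. A \emph{calibrated orbit} is a complete orbit of the Euler flow of $L+V$ which is calibrated by some $u\prec L+V-\lambda(V)$. For the first two facts below see \cite{Mat,Man,Fa,FS}. The third follows from them by compactness.
\begin{itemize}
\item[{\bf (K1)}] Mather measures are invariant. The Mather set is compact, projects injectively to $\T^d$ and lies in the level $H=V-\lambda(V)$. Its orbits will be called Mather orbits.
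\item[{\bf (K2)}] There is a Lipschitz $u\prec L+V-\lambda(V)$ which solves $H(x,Du)=V-\lambda(V)$ in the viscosity sense, hence almost everywhere. Every $u\prec L+V-\lambda(V)$ calibrates every Mather orbit.
\item[{\bf (K3)}] Let $V_k\to V$ in $C^2$. Up to subsequences, Mather measures of $L+V_k$ converge to a Mather measure of $L+V$, and Mather orbits converge locally uniformly to a calibrated orbit.
\end{itemize}

\begin{lemma}\label{lem:trap}
Let $\chi\ge0$ be continuous on $\T^d\times\R^d$ and let $u_0\prec L+V-\chi-\lambda(V)$. Let $\Gamma\subset\T^d$ be the projection of a periodic Mather orbit. Assume that the projection of every nonempty compact invariant subset of $\{\chi=0\}$ meets $\Gamma$. Then all calibrated orbits lie in $\{\chi=0\}$.
\end{lemma}

\begin{proof}
If $u$ calibrates the orbit $x$, then
\[
\int_a^b\chi(x,\dot x)\,dt\le(u-u_0)(x(b))-(u-u_0)(x(a)).
\]
The right side is bounded, so both limit sets of the orbit lie in $\{\chi=0\}$. We can therefore let $a\to-\infty$ and $b\to+\infty$ so that $x(a)$ and $x(b)$ approach $\Gamma$. By (K2), $u-u_0$ is constant on $\Gamma$. Hence $\int_\R\chi\,dt=0$.
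\end{proof}

\section{N-player games with static Lagrangians}\label{sec:static}

Fix Lagrangians $L^1,\dots,L^N$. A game is given by a coupling $F=(F^1,\dots,F^N)\in C^r(\T^{dN})^N$. For $m=(m^1,\dots,m^N)\in\PP(\T^d)^N$ put
\[
V^i_F[m](x_i)=\int F^i(x_1,\dots,x_N)\prod_{j\ne i}m^j(dx_j).
\]
The map $(m,F)\mapsto V^i_F[m]\in C^r(\T^d)$ is continuous. We take the characterization of equilibria in \cite{Men} as our definition.

\begin{definition}[{\bf Equilibria in mixed strategies}]
A tuple $(\mu^1,\dots,\mu^N)$ with projections $m\in\PP(\T^d)^N$ is an equilibrium if each $\mu^i$ is a Mather measure of $L^i+V_F^i[m]$. It is strict if each of these Lagrangians has no other Mather measure.
\end{definition}

By (K1) an equilibrium is determined by $m$. We therefore regard the set $\E(F)$ of equilibria as a subset of $\PP(\T^d)^N$. By (K3), it is compact and upper semicontinuous in $F$.

\begin{definition}[{\bf Static Lagrangians}]
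$L$ is static if the one-form $\theta=D_vL(x,0)\cdot dx$ is exact.
\end{definition}

The next proof is a transversality argument in the manner of \cite{Har}, combined with the usual reduction of separable games to finite supports \cite{SOP}.

\begin{theorem}\label{thm:static}
If all the $L^i$ are static, then $\E(F)$ is finite for $F$ in an open and dense subset of $C^r(\T^{dN})^N$.
\end{theorem}

\begin{proof}
If $\theta=du$, then $L(x,v)-Du(x)\cdot v\ge L(x,0)$, with equality only at $v=0$. Set $G^i=L^i(x_i,0)+F^i$ and $U^i=V^i_G[m]$. It follows that $m$ is an equilibrium exactly when each $m^i$ is carried by the minimum set of $U^i$.

For a tuple $k$ of positive integers, let $\mathcal Z_k$ be the manifold of pairs $(a,q)$ where, for each $i$, the points $a^i_1,\dots,a^i_{k_i}$ are distinct and the real weights $q^i_j$ have sum one. With $m^i=\sum_jq^i_j\delta_{a^i_j}$, consider the $\dim\mathcal Z_k$ equations
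\begin{equation}\label{eq:finite}
DU^i(a^i_j)=0\quad(j\ge1),\qquad U^i(a^i_j)=U^i(a^i_1)\quad(j\ge2).
\end{equation}
Call an equilibrium regular if all global minima of each $U^i$ are nondegenerate and have positive $m^i$-mass, and if the corresponding solution of \eqref{eq:finite} has invertible Jacobian.

Let $m$ be regular for $G$, and let $m'$ be a nearby equilibrium of a $C^2$-close game. The new functions $U^i$ have one critical point near each $a^i_j$ and no global minimum elsewhere, and $m'$ charges each of these points. Thus $m'$ solves \eqref{eq:finite} with the same $k$. By the implicit function theorem it is regular and locally unique. By compactness, the games all of whose equilibria are regular form an open set, and each has finitely many equilibria.

To prove density, approximate $G$ by trigonometric polynomials and then add functions $W^i(x_i)$, with $W^i\in C^\infty(\T^d)$. This adds $W^i$ to $U^i$, so the $2$-jets of the $U^i$ at the points $a^i_j$ vary independently. By Thom's transversality theorem, for generic $W$ and all $k$, every solution of \eqref{eq:finite} has invertible Jacobian, and none satisfies an additional equation $q^i_j=0$ or $\det D^2U^i(a^i_j)=0$.

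Let $m$ be an equilibrium of such a game. The $U^i$ depend on finitely many Fourier coefficients of $m$. By Carath\'eodory's theorem, some finitely supported equilibrium $m'$ has the same $U^i$. A global minimum of $U^i$ not charged by $m'$ could be added with weight zero, which is excluded. So each $U^i$ has finitely many global minima. Hence $m$ solves \eqref{eq:finite} with all of them listed, and it is regular.
\end{proof}

\section{From a homoclinic orbit to a staircase of Mather measures}\label{sec:stair}

In this section $d\ge2$ and $L$ is not static. Either $\theta$ has a nonzero integral on a coordinate circle, or $d\theta$ is nonzero on a coordinate two-torus. In the second case, Stokes' theorem gives a nonzero integral on a coordinate circle or on a small deformation of it inside that torus. Our assumptions and the theorems of Sections \ref{sec:main} and \ref{sec:mfg} are invariant under diffeomorphisms of $\T^d$. So we may write
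\[
x=(\bar x,z)\in\T^2\times\T^{d-2},\qquad \bar x=(\tau,y),\qquad v=(\bar v,\nu),
\]
and assume that $\oint_\gamma\theta<0$, where $\gamma=\{y=0,\ z=0\}$ is oriented by increasing $\tau$. Let $\bar L$ be the restriction of $L$ to $z=\nu=0$, and $\bar H$ its Hamiltonian. If $d=2$, everything concerning $z$ is to be omitted.

\subsection{The planar model}

\begin{lemma}\label{lem:planar}
There are $V_0\in C^\infty(\T^2)$ and $u_0\in C^{1,1}(\T^2)$ such that
\[
\ell:=\bar L+V_0-Du_0\cdot\bar v\ge0,
\]
and $\Lambda=\{\ell=0\}$ consists of two orbits of $\bar L+V_0$ in the level $\bar H=V_0$, with $\dot\tau>0$. One is a hyperbolic periodic orbit over $\gamma$. The other is homoclinic to it and transverse in the level. It lies over a graph $y=\eta(\tau)$, where $\eta:\R\to(0,1)$ satisfies
\[
\eta(\tau+1)>\eta(\tau),\qquad\eta(-\infty)=0,\qquad\eta(+\infty)=1.
\]
\end{lemma}

\begin{proof}
We drop the bars and begin with two observations. First, run along a given arc with positive speed. Then $\int p\cdot dx$ is close to $\int\theta$ at low speed, and is large at high speed by (L2). So it takes every value greater than $\int\theta$, even if the germs of the speed at the endpoints are prescribed.

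Second, let $V=H(x,Du)+w$ with $w\ge0$, and let $X=D_pH(x,Du)$. Where $u$ is smooth, $P=p-Du$ is a canonical coordinate and
\[
H-V=X\cdot P+\tfrac12D_p^2H\,P\cdot P-w+O(|P|^3).
\]
An integral curve of $X$ in $\{w=0\}$ therefore lifts to an orbit with $P=0$. For a solution $(\xi,\varpi)=(\delta x,\delta P)$ of the linearized equation,
\begin{equation}\label{eq:Q}
\frac d{dt}(\xi\cdot\varpi)=D_p^2H\,\varpi\cdot\varpi+D^2w\,\xi\cdot\xi .
\end{equation}
The linearized Poincar\'e maps act on the quotient of $\{X\cdot\varpi=0\}$ by the flow direction $(X,0)$. The form $Q=\xi\cdot\varpi$ is well defined on this quotient.

Parametrize $\gamma$ so that $\oint p\cdot dx=0$. Then there is a smooth $u_1$ with $Du_1=p$ along $\gamma$. Set $V_1=H(x,Du_1)+\sin^2(\pi y)$. By \eqref{eq:Q}, the linearized return map along $\gamma$ strictly increases $Q$ on nonzero vectors. Hence it is hyperbolic, and $Q\ne0$ on its eigenvectors, so that $\xi$ is not parallel to $X$ there. The local stable and unstable manifolds are thus graphs of closed forms near $\gamma$. These forms agree with $Du_1$ on $\gamma$. They are therefore differentials of smooth functions $u^s$, $u^u$, equal to $u_1$ on $\gamma$, and
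\[
H(x,Du^s)=H(x,Du^u)=V_1\quad\text{near }\gamma .
\]

Fix a small $\delta$ such that $\oint\theta<0$ on all horizontal circles with $|y|\le2\delta$. Take an unstable backward half-orbit over $0<y<\delta$ and a stable forward half-orbit over $1-\delta<y<1$. Join their projections smoothly by a graph which spirals upwards and makes many almost horizontal turns in $\delta<y<2\delta$. This defines $\eta$. The integral of $\theta$ on the joining arc can be made as negative as we wish. Hence we can parametrize the arc so that $\int p\cdot dx$ equals $u^s$ at its end minus $u^u$ at its start.

Along $\eta$ we now have a covector field $p$ and a primitive of $p\cdot dx$, which agree with the $1$-jets of $u^u$ and $u^s$ on the two tails. Take a smooth function on the annulus $0\le y\le1$, equal to $u^u$ near $y=0$ and to $u^s$ near $y=1$. Its $1$-jet along $\eta$ differs from the prescribed one only on a compact embedded arc. A correction supported in the interior gives $u_0$ with $Du_0=p$ along $\eta$. The function $u_0$ is $C^{1,1}$ on $\T^2$, and $H(x,Du_0)$ is smooth because it equals $V_1$ near $\gamma$.

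Choose a smooth $w\ge0$ which vanishes exactly on $\gamma$ and the graph of $\eta$, is flat along $\gamma$, and has nonzero Hessian at some point of the graph. Set $V_0=H(x,Du_0)+w$. Fenchel's inequality gives $\ell\ge0$ and identifies $\Lambda$. The linearization along $\gamma$ is unchanged.

A vector tangent to both invariant manifolds along the homoclinic orbit gives a solution which tends to zero in the quotient at both ends. As $D^2u_0$ is bounded, $Q$ tends to zero too. By \eqref{eq:Q}, $\varpi\equiv0$ and $D^2w\,\xi\cdot\xi\equiv0$. At a point where $D^2w\ne0$, this forces $\xi$ to be parallel to $X$. So the intersection is transverse.
\end{proof}

\subsection{Confinement of the other variables}

Let $\psi(z)$ be smooth, equal to $|z|^2/2$ near $0$ and positive for $z\ne0$. For $\eps\le1\le\Omega$ set
\[
V_\Omega=V_0(\bar x)+\Omega^2\psi(z),\qquad
\VV=\{V\in C^r(\T^d):\|V-V_\Omega\|_{C^2}<\eps\}.
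\]
We always take $\eps$ small and $\Omega$ large. The positive constants $c$, $C$ do not depend on $\eps$, $\Omega$ or $V$. The symbol $o(1)$ refers to the limit $(\eps,1/\Omega)\to0$ and is uniform in $V\in\VV$. Near $z=0$ we write $Z=\Omega z$ and $Y=(Z,\nu)$.

\begin{lemma}\label{lem:local}
For $V\in\VV$ we have $\lambda(V)=o(1)$, and $|v|\le C$, $Y=o(1)$ on the Mather set. For each fixed $T$, along every piece of a Mather orbit of duration $T$, the curve $(\bar x,\bar v)$ is $o(1)$-close to an orbit in $\Lambda$.
\end{lemma}

\begin{proof}
Testing with $\gamma$ gives $-C\le\lambda(V)\le\eps$. Let $u$ be the solution in (K2), let $e=\Omega^2\psi(z)$, and let $|z|$ be the distance to $0$. By (L2), $|Du|\le C(1+\Omega|z|)$. In particular $u(\cdot,0)$ has a Lipschitz constant $C_1$ independent of the parameters. Fix $e_0$ so large that
\[
L+V-\lambda(V)\ge C_1|v|+c(|v|^2+e)\qquad\text{when }e\ge e_0 .
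\]
Since $u$ is bounded and calibrates Mather orbits, every excursion of such an orbit into $\{e>e_0\}$ occupies a bounded interval $(a,b)$. At its endpoints $|z|\le C/\Omega$, so $|u(x)-u(\bar x,0)|\le C/\Omega$. Calibration yields
\[
\int_a^b(|v|^2+e)\,dt\le C/\Omega .
\]
Moreover $|\dot e|\le C\Omega\sqrt e\,|v|\le C\Omega(|v|^2+e)$. Therefore $e\le C$ on the Mather set, and the energy relation in (K1) gives $|v|\le C$.

On the Mather set we now have $\psi=|z|^2/2$, and the Euler--Lagrange equation gives
\begin{equation}\label{eq:fast}
\dot Z=\Omega\nu,\qquad\dot\nu=\Omega S(x,v)Z+R_V(x,v).
\end{equation}
Here $S$ is the positive definite $\nu\nu$-block of $(D_v^2L)^{-1}$, and $R_V$ is uniformly bounded in $C^1$ for bounded $v$. At a maximum point of $|Z|$ on the Mather set, the second time derivative of $|Z|^2$ is nonpositive. This gives $|Z|\le C/\Omega$, and then $|\ddot Z|\le C\Omega$. Landau's inequality $\|\dot Z\|_\infty^2\le4\|Z\|_\infty\|\ddot Z\|_\infty$ yields $|\nu|\le C/\Omega$.

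The $(\bar x,\bar v)$-marginal of a Mather measure is closed, and $\ell\ge0$. It follows that $\lambda(V)\ge-o(1)$.

Finally, take Mather orbits along a sequence with $(\eps,1/\Omega)\to0$, and put $\bar p=D_{\bar v}L$. Along a subsequence, $(\bar x,\bar p)$ converges locally uniformly to an orbit of $\bar L+V_0$. The normalized functions $u(\cdot,0)$ converge to a function dominated by $\bar L+V_0$, which calibrates this orbit. By Lemma \ref{lem:trap} with $\chi=\ell$, the orbit lies in $\Lambda$.
\end{proof}

We now use $\tau$ as time, with a prime for $d/d\tau$. In the coordinates $(\bar x,\bar p,Y)$, the derivative of the energy with respect to $p_\tau$ is $\dot\tau>0$ on $\Lambda\times\{0\}$. So the relation $H=V-\lambda(V)$ can be solved for $p_\tau$ on a fixed neighborhood of this set. With $\zeta=(y,p_y)$, Mather orbits solve a $1$-periodic system
\begin{equation}\label{eq:red}
\zeta'=f_V(\tau,\zeta,Y),\qquad Y'=\Omega\,g_V(\tau,\zeta,Y).
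\end{equation}
Recall that $z=Z/\Omega$, that $\Omega^2\psi=|Z|^2/2$, and that $|\lambda(V)-\lambda(\tilde V)|\le\|V-\tilde V\|_\infty$. Together with \eqref{eq:fast}, this gives
\begin{equation}\label{eq:close}
\begin{gathered}
\|(f_V,g_V)-(f_*,g_*)\|_{C^1}=o(1),\\
\|(f_V,g_V)-(f_{\tilde V},g_{\tilde V})\|_\infty\le C\|V-\tilde V\|_{C^1},
\end{gathered}
\end{equation}
for fixed smooth $f_*$, $g_*$. The field $f_*(\tau,\zeta,0)$ is that of the planar model, and $g_*=\dot\tau^{-1}(\nu,SZ)$. We shrink the neighborhood once, so that $C^1$ bounds imply Lipschitz bounds on it.

\begin{lemma}\label{lem:green}
Let $J(\tau)=D_Yg_*(\tau,\zeta(\tau),0)$ along any continuous curve in this neighborhood. For bounded continuous $k$, the equation $Y'=\Omega(JY+k)$ has exactly one bounded solution, and
\begin{equation}\label{eq:green}
|Y(\tau_0)|^2\le C\Omega\int e^{-c\Omega|\tau-\tau_0|}|k(\tau)|^2\,d\tau .
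\end{equation}
\end{lemma}

\begin{proof}
Since $S$ and $\dot\tau$ are uniformly positive, $(Z\cdot\nu)'\ge\Omega(c_1|Y|^2-C|k|^2)$ for some $c_1>0$. Multiply by $e^{-c\Omega|\tau-\tau_0|}$, with $c$ small, and integrate by parts. This bounds the weighted integral of $|Y|^2$ by a constant times that of $|k|^2$. The equation, used on an interval of length $1/\Omega$, then gives \eqref{eq:green}, and hence uniqueness. The same estimate holds on long bounded intervals with $Z=0$ at both ends. These boundary value problems are therefore uniquely solvable, and a limit of their solutions gives existence.
\end{proof}

\begin{lemma}\label{lem:inj}
For $V\in\VV$, the map $(x,v)\mapsto\bar x\in\T^2$ is injective on the Mather set.
\end{lemma}

\begin{proof}
For $d=2$ this is (K1). Otherwise, let two Mather orbits have the same $y$ at $\tau=\tau_0$, and let $\Delta$ denote the difference of their lifts. Put $\|\cdot\|_\kappa=\sup_\tau e^{-\kappa|\tau-\tau_0|}|\cdot|$, which is finite on these differences. The first equation in \eqref{eq:red} gives
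\[
\|\Delta\zeta\|_\kappa\le|\Delta p_y(\tau_0)|+\frac C\kappa\big(\|\Delta\zeta\|_\kappa+\|\Delta Y\|_\kappa\big).
\]
Fix $\kappa=4C$. Since $g_*$ vanishes at $Y=0$, Lemma \ref{lem:local} and \eqref{eq:close} show that $\Delta Y'=\Omega(J\Delta Y+k)$, with $k$ bounded and $|k|\le o(1)(|\Delta\zeta|+|\Delta Y|)$. By \eqref{eq:green}, $\|\Delta Y\|_\kappa\le o(1)\|\Delta\zeta\|_\kappa$. Hence
\begin{equation}\label{eq:cone}
|\Delta Y(\tau_0)|\le o(1)\,|\Delta p_y(\tau_0)| .
\end{equation}

Next we estimate the constant in Mather's graph theorem. Consider a Mather orbit through $(x,p)$ at $t=0$, and let $|\xi|\le1/\Omega$. Add $(1-\Omega|t|)\xi$ to it, separately on $[-1/\Omega,0]$ and on $[0,1/\Omega]$. The velocities stay bounded and $|D^2V|\le C\Omega^2$. So domination and calibration give
\[
|u(x+\xi)-u(x)-p\cdot\xi|\le C\Omega|\xi|^2 .
\]
Let $x$, $\tilde x$ be our two positions at $\tau_0$. Their distance is $|\Delta Z|/\Omega\le1/(2\Omega)$. Compute $u(\tilde x+\xi)-u(\tilde x)$ from the expansions at both points, with $|\xi|=|x-\tilde x|$. We obtain $|\Delta p|\le C\Omega|x-\tilde x|=C|\Delta Z|$ at $\tau_0$. With \eqref{eq:cone}, this forces all the differences to vanish.
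\end{proof}

\subsection{The staircase}

Let $\zeta_\gamma(\tau)$ and $\zeta_\eta(\tau)$ be the two orbits of $\Lambda$, with values in $\T\times\R$. Their distance decays exponentially as $|\tau|\to\infty$. Call $A\subset\Z$ \emph{admissible} if its points are at least $2n+2$ apart, where $n$ is chosen below. Define $\zeta_A(\tau)=\zeta_\eta(\tau-a)$ if $|\tau-a|\le n$ with $a\in A$, and $\zeta_A=\zeta_\gamma$ at distance at least $n+1$ from $A$. In between, interpolate with a fixed cut-off.

Fix $y_*\in(\eta(-1),\eta(0))$. The \emph{itinerary} of a Mather orbit with lift $y(\tau)$ is
\[
\{k\in\Z:\lfloor y(k)-y_*\rfloor\ne\lfloor y(k-1)-y_*\rfloor\}.
\]

\begin{lemma}\label{lem:code}
There are $\delta_0$ and $n$, independent of $\eps$ and $\Omega$, with the following properties. For $V\in\VV$ and admissible $A$, system \eqref{eq:red} has exactly one solution $X_{A,V}$ at uniform distance at most $\delta_0$ from $(\zeta_A,0)$, and
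\begin{equation}\label{eq:lip}
\|X_{A,V}-X_{A,\tilde V}\|_\infty\le C\|V-\tilde V\|_{C^1}.
\end{equation}
Along a Mather orbit, the increments of $\lfloor y(k)-y_*\rfloor$ are $0$ or $1$, the itinerary $A$ is admissible, and the orbit equals $X_{A,V}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:planar}, $\Lambda$ is a hyperbolic set of the planar system. The curves $\zeta_A$ are pseudo-orbits whose error tends to zero as $n\to\infty$. The linear part of the shadowing lemma \cite{Pal1,Pal2} states that, for large $n$ and bounded continuous $k$, the equation
\[
\xi'=D_\zeta f_*(\tau,\zeta_A,0)\xi+k
\]
has a unique bounded solution, with $\|\xi\|_\infty\le C\|k\|_\infty$ uniformly in $A$ and $n$. With Lemma \ref{lem:green}, it follows that the triangular operator
\[
\mathcal L_A(\xi,Y)=\big(\xi'-D_\zeta f_*\,\xi-D_Yf_*\,Y,\ \Omega^{-1}Y'-JY\big)
\]
has an inverse bounded by some constant $C_2$ in the sup norm.

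With $\zeta=\zeta_A+\xi$, system \eqref{eq:red} reads $\mathcal L_A(\xi,Y)=\mathcal N_V(\xi,Y)$. Choose $\delta_0$ small, then $n$ large, then $\eps$ and $1/\Omega$ small. By \eqref{eq:close}, $\mathcal N_V$ has Lipschitz constant at most $1/(2C_2)$ on the ball of radius $\delta_0$, and $\|\mathcal N_V(0)\|_\infty\le\delta_0/(2C_2)$. The contraction principle gives existence and uniqueness. The second estimate in \eqref{eq:close} gives \eqref{eq:lip}.

We also take $n$ so large that $\zeta_\eta$ is within $\delta_0/4$ of $\zeta_\gamma$ for $|\tau|\ge n$. On $\Lambda$ the values $y(k)$ stay at positive distance from $y_*+\Z$, and the itineraries of $\zeta_\gamma$ and $\zeta_\eta(\cdot-a)$ are $\emptyset$ and $\{a\}$. Apply Lemma \ref{lem:local} on all $\tau$-intervals of length $4n+8$. It shows that a Mather orbit has increments $0$ or $1$ and an admissible itinerary $A$, and stays within $\delta_0$ of $(\zeta_A,0)$.
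\end{proof}

\begin{proposition}\label{prop:stair}
There are $\eps,h_0,K>0$ and $\phi\in C^\infty(\T^d)$, with $\|\phi\|_{C^2}\le1$, such that for every $B>0$ some $V_*\in C^\infty(\T^d)$ has the following properties. Set $I=[0,h_0]$ and $\VV=\{V\in C^r:\|V-V_*\|_{C^2}<\eps\}$. There are maps
\[
\rho:\VV\to I,\qquad M:I\times\VV\to\PP(\T^d),
\]
continuous for the $C^2$ topology, such that:
\begin{itemize}
\item[($i$)] For $V\in\VV$, $L+V$ has a unique Mather measure $\mu_V$. Its projection is $m_V=M(\rho(V),V)$, and $\rho(V)=\int\dot y\,d\mu_V/\int\dot\tau\,d\mu_V$. It is carried by a periodic orbit if and only if $\rho(V)$ is rational.
\item[($ii$)] $d_1(M(h,V),M(h,\tilde V))\le K\|V-\tilde V\|_{C^1}$ for all $h\in I$.
\item[($iii$)] If $\rho(V)$ is rational, there is a smooth $\chi$ such that, for all small $s>0$, $\rho$ equals $\rho(V)$ on a $C^2$ neighborhood of $V+s\chi$.
\item[($iv$)] The function $\beta(t)=\int\phi\,dm_{V_*-t\phi}$ is nondecreasing on $(-\eps,\eps)$, and $\beta(t_0)-\beta(-t_0)>Bt_0$ for some $t_0\in(0,\eps)$.
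\end{itemize}
\end{proposition}

\begin{proof}
Fix $\eps$ so that the preceding lemmas hold for all large $\Omega$. Let $h_0=1/(2n+2)$ and $V_*=V_\Omega$, where $\Omega$ is chosen at the end.

For $h\in I$, the Sturmian measure $\sigma_h$ of Appendix \ref{app} is carried by admissible sets. Let $x_{A,V}(\tau)$ be the position along $X_{A,V}$, and let $T_{A,V}(\tau)=dt/d\tau$. Define
\[
\int\varphi\,dM(h,V)=
\frac{\int\!\int_0^1\varphi(x_{A,V})\,T_{A,V}\,d\tau\,\sigma_h(dA)}
{\int\!\int_0^1T_{A,V}\,d\tau\,\sigma_h(dA)} .
\]
Then \eqref{eq:lip} gives ($ii$), with $K$ independent of $\Omega$. By uniqueness and Ascoli's theorem, $A\mapsto X_{A,V}$ is continuous from the product topology to that of locally uniform convergence. Since $\sigma_h$ is continuous in $h$, the map $M$ is continuous.

($i$) Consider two Mather orbits and a block of $l$ consecutive integers for each. After integer translations in $\tau$ and $y$, both blocks are $\{1,\dots,l\}$ and both lifts $y$, $\tilde y$ lie in $[y_*,y_*+1)$ at $\tau=0$. By Lemma \ref{lem:inj}, the graph of $y$ never meets those of $\tilde y\pm1$. Thus $|y(l)-\tilde y(l)|<1$, and the numbers of itinerary points in the two blocks differ by at most one. So all itineraries are balanced and have a common density $\rho(V)\in I$.

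A Mather measure is the suspension of an invariant measure on the section $\{\tau=0\}$. By Theorem \ref{thm:MH}, the law of its itinerary is $\sigma_{\rho(V)}$. By Lemma \ref{lem:code}, the itinerary determines the orbit. This proves uniqueness, the formula for $m_V$ and the statement on periodicity. The ergodic theorem gives the formula for $\rho$, which is then continuous by (K3).

($iii$) Let $\chi\ge0$ be smooth and vanish exactly on the projection $\Gamma$ of the periodic Mather orbit. Adding $s\chi$ to $V$ changes neither $\lambda$ nor the Mather measure. Apply Lemma \ref{lem:trap} to the potential $V+s\chi$ and the function $s\chi$, with any $u_0\prec L+V-\lambda(V)$. It shows that all calibrated orbits project into $\Gamma$. By (K3), the projected Mather sets of nearby potentials lie close to $\Gamma$. By Lemma \ref{lem:inj}, the image of $\Gamma$ in $\T^2$ is a simple closed curve. Orbits which stay in a thin annulus around it have the same slope.

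($iv$) Let $\phi=\phi(\bar x)\ge0$ vanish near $\{y=0\}$ and be positive somewhere on the graph of $\eta$. The function $\lambda_\Omega(t)=\lambda(V_\Omega-t\phi)$ is concave with supergradient $-\beta(t)$. Hence $\beta$ is nondecreasing and, for $t>0$,
\[
t\big(\beta(t)-\beta(-t)\big)\ge2\lambda_\Omega(0)-\lambda_\Omega(t)-\lambda_\Omega(-t).
\]
Testing with $\gamma$ gives $\lambda_\Omega(-t)\le0$. Next, follow the homoclinic orbit in $\{z=0\}$ for $|\tau|\le k$, and close it up by a correction of size $Ce^{-ck}$ on the last turn. This loop has duration at most $Ck$, and its action for $L+V_\Omega-t\phi$ is at most $Ce^{-ck}-ct$. Taking $k$ of order $|\log t|$ gives $\lambda_\Omega(t)\le-ct/|\log t|$ for small $t$, uniformly in $\Omega$. Therefore
\[
\beta(t)-\beta(-t)\ge\frac c{|\log t|}+\frac{2\lambda_\Omega(0)}t .
\]
Choose $t_0<\eps$ so small that $c/|\log t_0|>2Bt_0$. By Lemma \ref{lem:local}, $\lambda_\Omega(0)\to0$ as $\Omega\to\infty$, so ($iv$) holds for large $\Omega$.
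\end{proof}

\section{N-player games with a non-static Lagrangian}\label{sec:main}

\subsection{The idea}

The first player moves on the staircase, and the second one feeds the average of $\phi$ back into the first player's potential. A weak feedback is a contraction as long as the slope $\rho$ is frozen, by ($ii$). Since $B$ can be chosen after $K$, the same feedback is unstable when the slope is free, by ($iv$). Equilibria will thus be the fixed points of a map of the interval of slopes, and this map is constant near every locked fixed point.

\subsection{A Cantor set of equilibria}

We first show that any player can be held at rest.

\begin{lemma}\label{lem:rest}
For every Lagrangian $L$ there are $\Theta>0$ and $U\in C^\infty(\T^d)$, with $L(x,0)+U(x)=\Theta|x|^2/2$ near $0$, such that the following holds. If $\|V-U\|_{C^2}<1$, then $L(\cdot,0)+V$ has a unique minimum point $a(V)$, which is Lipschitz in $V$ for the $C^1$ norm. The only Mather measure of $L+V$ is $\delta_{(a(V),0)}$.
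\end{lemma}

\begin{proof}
Take $U=\Theta\psi-L(\cdot,0)$, with $\psi$ as in Section \ref{sec:stair} but defined on $\T^d$. For large $\Theta$, the function $g=L(\cdot,0)+V$ has a unique minimum point $a$, Lipschitz in $V$, and $g(x)-g(a)\ge c\Theta|x-a|^2$ with $c$ independent of $\Theta$. Choose $u_a$, uniformly bounded in $C^2$, with $Du_a(a)=D_vL(a,0)$. By (L2),
\[
L+V-Du_a\cdot v-g(a)\ge c\Theta|x-a|^2-C|x-a||v|+\frac{|v|^2}{2C_0}.
\]
For large $\Theta$ the right side is positive except at $(a,0)$, where both sides vanish.
\end{proof}

When each $L^i+V^i_F[m]$ has a unique Mather measure, we denote by $\B_F(m)$ the tuple of their projections and call $\B_F$ the \emph{best reply map}.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $d\ge2$ and $2\le r\le\infty$. Let $L^1,\dots,L^N$ satisfy {\bf (L1)} and {\bf (L2)}, with $L^1$ not static. There is a nonempty set $\UU\subset C^r(\T^{dN})^N$, open for the $C^2$ norm, on which best replies are always unique, so that all equilibria are strict. For $F$ in a $C^r$-residual subset of $\UU$:
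\begin{itemize}
\item[($i$)] $\E(F)$ is the disjoint union of a Cantor set $\mathcal C$ and a countably infinite set $\mathcal S$ of isolated points;
\item[($ii$)] every point of $\mathcal S$ is a locally attracting fixed point of $\B_F$;
\item[($iii$)] every point of $\mathcal C$ is a limit of points of $\mathcal S$ at which the strategy of the first player is carried by a periodic orbit.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an interval.}
Apply Proposition \ref{prop:stair} to $L^1$ with $B=2/b^2$, where $b>0$ is small. Put $\beta_0=(\beta(t_0)+\beta(-t_0))/2$, so that $|\beta_0|\le1$ and
\begin{equation}\label{eq:steep}
\pm b^2\big(\beta(\pm t_0)-\beta_0\big)>t_0 .
\end{equation}
For $j\ge2$ let $\Theta_j$, $U^j$ and $a^j$ be given by Lemma \ref{lem:rest}. Let $s\in C^\infty(\T^d)$ equal the first coordinate near $0$. Define
\begin{align*}
F_0^1&=V_*(x_1)-b\,s(x_2)\phi(x_1),\\
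F_0^2&=U^2(x_2)-b\,\Theta_2\,s(x_2)\big(\phi(x_1)-\beta_0\big),\\
F_0^j&=U^j(x_j)\qquad(j\ge3).
\end{align*}
Let $\UU$ be a $C^2$ ball around $F_0$ of radius at most $b$. For $F\in\UU$ and \emph{every} $m$, the potentials $V_F^1[m]$ and $V_F^j[m]$ are within $Cb$ of $V_*$ and $U^j$ in $C^2$. Moreover,
\[
\|V^i_F[m]-V^i_F[\tilde m]\|_{C^1}\le Cb\max_jd_1(m^j,\tilde m^j).
\]
The constants $C$, $\eps$ and $K$ do not depend on $b$. So we can fix $b$ such that best replies are unique and, for each $h\in I$, the map
\[
\B_{h,F}(m)=\Big(M(h,V_F^1[m]),\ \delta_{a^2(V_F^2[m])},\dots,\delta_{a^N(V_F^N[m])}\Big)
\]
is a contraction of $\PP(\T^d)^N$ with ratio $1/2$. Its fixed point $m(h,F)$ is continuous in $(h,F)$. Set
\[
\Psi_F:I\to I,\qquad\Psi_F(h)=\rho\big(V_F^1[m(h,F)]\big).
\]
We have $\B_F(m)=\B_{h,F}(m)$ for $h=\rho(V^1_F[m])$. Hence $h\mapsto m(h,F)$ is a homeomorphism from the fixed point set of $\Psi_F$ onto $\E(F)$, with inverse $m\mapsto\rho(V^1_F[m])$.

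\emph{Step 2: there are at least two equilibria.}
The sets
\[
\mathcal K_\pm=\Big\{m:\ \pm b^2\Big(\int\phi\,dm^1-\beta_0\Big)\ge t_0\Big\}
\]
are disjoint, compact and convex, and they are nonempty by \eqref{eq:steep}. Consider the continuous map which first replaces $m^2,\dots,m^N$ by the best replies to $m$, and then replaces $m^1$ by the best reply to these. Its fixed points are equilibria.

For $F=F_0$, the second player replies with a point at which $s=b(\int\phi\,dm^1-\beta_0)$. The first player then faces $V_*-t\phi$ with $t=b^2(\int\phi\,dm^1-\beta_0)$. By \eqref{eq:steep} and the monotonicity of $\beta$, each $\mathcal K_\pm$ is mapped into itself, with strict inequality. By compactness, this remains true for all $F\in\UU$ once we shrink $\UU$. Schauder's theorem gives an equilibrium in each of the two sets.

\emph{Step 3: locked fixed points.}
Call a fixed point $h$ of $\Psi_F$ \emph{locked} if $\rho$ is constant on a $C^r$ neighborhood of $V^1_F[m(h,F)]$. In this case
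\begin{equation}\label{eq:lock}
\Psi_{\tilde F}(\tilde h)=h\qquad\text{for all $(\tilde h,\tilde F)$ near $(h,F)$.}
\end{equation}
So $h$ is an isolated fixed point, and it remains a locked fixed point for nearby couplings. Also $\B_F=\B_{h,F}$ near $m(h,F)$, so this equilibrium is locally attracting.

Between two locked fixed points $h_1<h_2$ there is an unlocked one. Indeed, let $h$ be the smallest fixed point greater than $h_1$. By \eqref{eq:lock} and continuity, $\Psi_F<{\rm id}$ on $(h_1,h)$. On the other hand, $\Psi_F>{\rm id}$ immediately to the left of a locked point. Thus $h$ is unlocked, and $h<h_2$.

\emph{Step 4: an unlocked fixed point can be locked.}
Let $h$ be an unlocked fixed point of $\Psi_F$, and put $m=m(h,F)$ and $V=V^1_F[m]$. The continuous function $\rho$ is nonconstant on every convex $C^r$ neighborhood of $V$, so it takes rational values there. By Proposition \ref{prop:stair}($iii$), there are potentials $V_k\to V$ in $C^r$ near each of which $\rho$ is a rational constant $h_k$. Let $m_k=(m_{V_k},m^2,\dots,m^N)$, and define
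\begin{align*}
F_k^1&=F^1+(V_k-V)(x_1),\\
F_k^j&=F^j+\big(V_F^j[m]-V_F^j[m_k]\big)(x_j)\qquad(j\ge2).
\end{align*}
Then $h_k\to h$, $m_k\to m$ and $F_k\to F$ in $C^r$. By construction, $V^1_{F_k}[m_k]=V_k$ and $V^j_{F_k}[m_k]=V^j_F[m]$. Hence $m_k\in\E(F_k)$, and $h_k$ is a rational locked fixed point of $\Psi_{F_k}$.

\emph{Step 5: the generic game.}
For an open interval $J$ with rational endpoints, let $\mathcal O_J$ be the set of $F\in\UU$ with a rational locked fixed point in $J$. It is open by Step 3. So its boundary is closed and nowhere dense, and
\[
\mathcal R=\UU\setminus\bigcup_J\partial\mathcal O_J
\]
is residual in $\UU$. Let $F\in\mathcal R$. If $J$ contains an unlocked fixed point, then $F\in\overline{\mathcal O_J}$ by Step 4, and hence $F\in\mathcal O_J$. Therefore every unlocked fixed point is a limit of rational locked ones.

Let $\mathcal S$ and $\mathcal C$ be the sets of locked and unlocked fixed points. The set $\mathcal C$ is compact, and it is nonempty by Steps 2 and 3. It has empty interior in $I$, because it lies in the closure of $\mathcal S$. Each of its points is the limit of a strictly monotone sequence in $\mathcal S$, and between consecutive terms there is a point of $\mathcal C$. So $\mathcal C$ is perfect, and hence a Cantor set. The set $\mathcal S$ is infinite and discrete, hence countably infinite. Step 1 transfers these conclusions to $\E(F)$.
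\end{proof}

Since $C^r(\T^{dN})^N$ is a Baire space, Theorems \ref{thm:static} and \ref{thm:main} give the following.

\begin{corollary}
Let $N\ge2$, $d\ge2$ and $2\le r\le\infty$, and assume {\bf (L1)} and {\bf (L2)}. The couplings with finitely many equilibria form a residual subset of $C^r(\T^{dN})^N$ if and only if every $L^i$ is static.
\end{corollary}

\begin{remark}\em
Step 4 only adds individual potentials $W^i(x_i)$. So for each fixed $F\in\UU$, the conclusions of Theorem \ref{thm:main} hold for generic $W\in C^r(\T^d)^N$ with $F+W\in\UU$. This is Ma\~n\'e's notion of genericity. Also, $b$ is as small as we wish, so the interaction may be arbitrarily weak, although $V_*$ depends on $b$.
\end{remark}

\begin{remark}\em
Theorem \ref{thm:main} concerns category and makes no claim about measure. In the game $F_0$, let $\beta_0\in[-1,1]$ be a free parameter. Equilibria correspond to the solutions of $\beta(t)-t/b^2=\beta_0$. The left side is continuous and of bounded variation. By Banach's indicatrix theorem, there are finitely many solutions for almost every $\beta_0$.
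\end{remark}

\section{The mean field game}\label{sec:mfg}

We now take a single Lagrangian $L$ and a pairwise interaction
\[
F(x,m)=\int f(x,x')\,m(dx'),\qquad f\in C^r(\T^{2d}).
\]
A \emph{mean field equilibrium} is a measure $m$ which is the projection of a Mather measure of $L+F(\cdot,m)$. Together with the function $u$ of (K2), it solves the ergodic system of \cite{Car,Men},
\[
\lambda+H(x,Du)=F(x,m),\qquad{\rm div}\big(m\,D_pH(x,Du)\big)=0 .
\]

\begin{theorem}\label{thm:mfg}
Let $d\ge2$ and $2\le r\le\infty$, and assume {\bf (L1)} and {\bf (L2)}. If $L$ is static, there are finitely many mean field equilibria for an open and dense set of $f\in C^r(\T^{2d})$. If $L$ is not static, there is a nonempty open set of kernels on which best replies are unique, and for a generic kernel in this set the mean field equilibria have properties ($i$)--($iii$) of Theorem \ref{thm:main}.
\end{theorem}

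\begin{proof}
In the static case the proof of Theorem \ref{thm:static} applies, with a single measure and $U=L(\cdot,0)+F(\cdot,m)$. Otherwise, choose $B$ and $\beta_0$ as above, and take a small $C^2$ ball around
\[
f_0(x,x')=V_*(x)-b^2\phi(x)\big(\phi(x')-\beta_0\big).
\]
For small $b$ the map $m\mapsto M(h,F(\cdot,m))$ is a contraction, which gives Step 1. For $f_0$, the best reply to $m$ is $m_{V_*-t\phi}$ with $t=b^2(\int\phi\,dm-\beta_0)$, which gives Step 2. In Step 4 we have $V=F(\cdot,m)$, and we set
\[
f_k(x,x')=f(x,x')+V_k(x)-F(x,m_{V_k}).
\]
Then $f_k\to f$ in $C^r$, and $m_{V_k}$ is an equilibrium for $f_k$ with potential $V_k$. Steps 3 and 5 are unchanged.
\end{proof}

For every $N\ge2$, the symmetric equilibria of the game with $F^i=\frac1{N-1}\sum_{j\ne i}f(x_i,x_j)$ are exactly the mean field equilibria. Thus the selection problem raised in \cite[Section 7]{Men} can involve, for locally generic data, a continuum of strict equilibria, none of which is discarded as $N\to\infty$.

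\section{Further directions}\label{sec:open}

The open set in Theorem \ref{thm:main} is built around a specially chosen potential. It would be interesting to know whether such sets also accumulate on the uncoupled game with $L^i=1+\frac12|v-v_0|^2$, $v_0\ne0$, and $F=0$, whose Mather sets are invariant tori.

Our construction needs two dimensions, and we have not treated non-static players on the circle. One may also ask how fast the number of periodic equilibria of period at most $T$ grows for a generic game in $\UU$.

\appendix
\section{Morse and Hedlund Theorem}\label{app}

A set $A\subset\Z$ is \emph{balanced} if the numbers of its points in any two blocks of consecutive integers of equal length differ by at most one. For $h\in[0,1]$, let $\sigma_h$ be the law of
\[
\{k\in\Z:\lfloor kh+\vartheta\rfloor>\lfloor(k-1)h+\vartheta\rfloor\},
\]
where $\vartheta$ is uniform on $[0,1]$. The formula shows that $\sigma_h$ is weakly continuous in $h$, and that for $h>0$ the points of these sets are at least $\lfloor1/h\rfloor$ apart. The following is the measure-theoretic form of the classification in \cite{MH}.

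\begin{theorem}\label{thm:MH}
Every balanced set has a density. The only shift-invariant probability measure carried by balanced sets of density $h$ is $\sigma_h$. It is carried by a periodic orbit of the shift if and only if $h$ is rational.
\end{theorem}

\end{document}
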